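# Basins of Attraction of Weighted Patterns in the Hopfield Model

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask how the state space of a Hopfield network is divided among patterns stored with unequal weights. We first let the number of spins tend to infinity, and then the number of patterns whose weights are close to the largest one. Under a mild regularity condition we prove that the volumes of the basins of attraction are proportional to a power of the weights, and we find the exponent. For $M$ nearly equal weights it is $3M/4$. For a geometric sequence with ratio $1-1/\Lambda$ it is $\sqrt{(2/3)\Lambda\ln\Lambda}$, so that a random input recalls one of the first patterns, with a number of order $\sqrt{\Lambda/\ln\Lambda}$. We also find the weakest cue that retrieves a lighter pattern. Finally, one pattern among $M$ takes over almost the whole state space when its weight exceeds the others by a relative amount of about $2\ln M\ln\ln M/(3M)$, and we obtain the limiting shape of this transition.

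## Introduction

Consider a Hopfield network [1] in which the patterns $\mathbf x^\mu\in\{\pm1\}^N$ are stored with positive weights:

$$J_{ij}=(1-\delta_{ij})\sum_\mu r_\mu x_i^\mu x_j^\mu .\tag{1}$$

Karandashev, Kryzhanovsky and Litinskii [2] interpreted $r_\mu$ as the frequency with which a pattern has been shown. By a replica symmetric calculation they found that the memory consists of the patterns whose weights exceed a critical value. They examined in detail a single pattern with a unique weight, and geometric, harmonic and arithmetic sequences of weights.

This tells us which patterns have a local minimum nearby. It does not tell us which of them the network returns when the input carries little or no information. One might expect a random input to evoke the patterns roughly in proportion to their frequencies. Does it? And how strong a cue does a light pattern need in order to prevail over the heavy ones?

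The outcome need not be a pattern at all, since mixtures of patterns are also stable [3], [4]. The rigorous attraction radii known for equal weights [5] describe balls that fill an exponentially small part of the state space. The closest earlier work is that of Viana and Coolen [7]. They iterated the flow equations for the overlaps [6] numerically, and obtained the basin volumes for a few weighted patterns and for up to 18 equal ones. Positive temperatures were treated in [8] for up to four patterns. In work on random search it has been argued, on heuristic and numerical grounds, that the chance of finding a minimum grows exponentially with its depth (see [9]). We know of no earlier formula for the dependence of the volumes on the weights when there are many patterns.

Our main result is that the probability of recalling the $\mu$-th pattern from a random input obeys the law

$$p_\mu\approx r_\mu^\beta\Big/\sum_\nu r_\nu^\beta ,\tag{2}$$

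with a large exponent $\beta$ given explicitly by the distribution of the weights. Recall therefore exaggerates differences of frequency enormously. If half of $M$ patterns are heavier than the other half by the factor $1+1/M$, they attract about $e^{3/4}\approx2.1$ times as many states. Our second result is a formula for the critical cue of a pattern.

In Section II we derive the equation of motion and a smooth approximation to it. In Section III we show that the patterns compete in a race whose winner can be read from the initial state. The law (2) is proved in Section IV, and the critical cue is found in Section V. Section VI contains examples.

Two of our tools have precedents. A race between components governed by a power nonlinearity underlies the tensor power method [10]. Measuring the arithmetic structure of a vector by the distance of its multiples from a lattice is a method of Littlewood–Offord theory [11].

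## II. Main Equation

**1. The thermodynamic limit.** The patterns are independent and uniformly distributed. We normalize the weights by $1=r_1\ge r_2\ge\dots\ge r_M>0$ and put $\varepsilon_\mu=1-r_\mu$. The spins are updated one at a time in the cyclic order $1,\dots,N$. Each takes the sign of its field $\sum_jJ_{ij}S_j$ and keeps its value if the field is zero. The initial state is uniformly random.

We also allow one *additional pattern* $\mathbf x^0$, with weight $0<r_0\le 2$ and a *cue* $h\ge0$. In this case vectors have an extra coordinate numbered 0, and the initial spins independently take the values $x_i^0$ with probability $(1+h/\sqrt N)/2$.

Let $p_\mu(N)$ be the probability that the dynamics ends exactly in $\pm\mathbf x^\mu$. Without a cue this is the mean relative volume of the basin. Keeping the weights and $h$ fixed, we put

$$p_\mu=\liminf_{N\to\infty}p_\mu(N).$$

Our results also hold with $\limsup$, since the lower bounds that we prove add up to $1-o(1)$.

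Let $R=\mathrm{diag}(r_\mu)$, and let $\mathbf x$ be a uniform vector of signs with one coordinate for each pattern. Denote by $\mathcal F(w)$ the set of vectors $\mathbb E[\mathbf x\,\varsigma(\mathbf x)]$, where $|\varsigma|\le1$ and $\varsigma(\mathbf x)=\mathrm{sgn}(w\cdot\mathbf x)$ whenever $w\cdot\mathbf x\ne0$. The main equation is

$$\frac{du}{dt}\in\mathcal F(Ru),\qquad u(0)=g .\tag{3}$$

The $g_\mu$ are independent Gaussian variables of unit variance, all centered except that $\mathbb Eg_0=h$. A solution is a Lipschitz path satisfying (3) almost everywhere. Let $\mathcal B_\mu$ be the set of initial points from which *every* solution enters the open cone

$$\mathcal C_\mu=\Big\{u:\ r_\mu|u_\mu|>\sum_{\nu\ne\mu}r_\nu|u_\nu|\Big\}.$$

This set is open, because locally uniform limits of solutions are solutions.

**Lemma 1.** $p_\mu\ge\mathbb P(g\in\mathcal B_\mu)$.

*Proof.* In this proof constants may depend on the weights and on $h$. Put $\mathbf x_i=(x_i^\mu)_\mu$, and let $u^N(t)$ be the value of $N^{-1/2}\sum_iS_i\mathbf x_i$ after $\lfloor t\sqrt N\rfloor$ updates. The field on spin $i$ is $\sqrt N\,\mathbf x_i\cdot Ru^N+O(1)$. By the central limit theorem, we can couple the systems so that $u^N(0)\to g$ almost surely.

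By Hoeffding's inequality and the Borel–Cantelli lemma, for all large $N$ every interval $I$ of sites has two properties. Each vector of signs occurs among the $\mathbf x_i$, $i\in I$, with relative frequency $1/\#\{\mathbf x\}+O(|I|^{-1/2}\ln N)$. Also, the initial spins satisfy $\sum_{i\in I}S_i\mathbf x_i=O(|I|^{1/2}\ln N)$.

The second property shows that removing the old spins changes $u^N$ by $o(1)$ on bounded time intervals. Let $S_i'$ be the new spins. By the first property, from any sequence of $N$ we can extract a subsequence along which the measures $N^{-1/2}\sum_{i:\mathbf x_i=\mathbf x}S_i'\,\delta_{i/\sqrt N}$ converge to $\varsigma_t(\mathbf x)\,dt/\#\{\mathbf x\}$, with $|\varsigma_t|\le1$. Then $u^N\to u$ locally uniformly, and $\varsigma_t(\mathbf x)=\mathrm{sgn}(\mathbf x\cdot Ru(t))$ on the open set of times where this product is nonzero. Thus $u$ solves (3).

Suppose $g\in\mathcal B_\mu$. At some finite time the vector $\sqrt N u^N$ satisfies the inequality defining $\mathcal C_\mu$ with a margin of order $\sqrt N$. While this persists, each updated spin takes the value $\mathrm{sgn}(u_\mu)x_i^\mu$. After $l$ such updates the margin has changed by at least $r_\mu l-O(\sqrt l\ln N)\ge-O(\ln^2N)$. So it persists through the first sweep.

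At the end of this sweep the overlap with $\pm\mathbf x^\mu$ is $1-o(1)$ and all other overlaps are $o(1)$. The second sweep ends in $\pm\mathbf x^\mu$, which is a fixed point. Fatou's lemma completes the proof. ∎

**2. The smoothed equation.** From now on $c$ and $C$ denote positive constants that depend only on the constants in the hypotheses, and $\|\cdot\|$ is the Euclidean norm. We use three standard inequalities [12] for $X=a\cdot\mathbf x$:

- Hoeffding: $\mathbb P(|X|\ge y\|a\|)\le2e^{-y^2/2}$.
- Berry–Esseen: the distribution function of $X/\|a\|$ is within $C\|a\|_\infty/\|a\|$ of the normal one.
- Esseen: $\sup_y\mathbb P(|X-y|\le1/T)\le CT^{-1}\int_0^T|\mathbb Ee^{i\xi X}|\,d\xi$.

Let $\Pi(\xi)=\prod_\nu\cos(a_\nu\xi)$. By $\Pi_\mu$ and $\Pi_{\mu\nu}$ we denote this product with the indicated factors omitted. Let $\Delta(y)$ be the distance from the vector $y$ to the lattice of vectors with coordinates in $\pi\mathbb Z$. Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$,

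$$|\Pi|,\ |\Pi_\mu|,\ |\Pi_{\mu\nu}|\le Ce^{-\Delta(\xi a)^2/2}.\tag{4}$$

Let $n$ be a large number, $\ell=\sqrt n/2$ and $\eta=(\ln n)^{-1/2}$. Define

$$F_\mu(a)=\frac2\pi\int_0^\ell\sin(a_\mu\xi)\,\Pi_\mu(\xi)\frac{d\xi}{\xi},\qquad\kappa(a)=\frac2\pi\int_0^\ell\Pi(\xi)\,d\xi .$$

Let $\Omega$ be the open set given by

$$\big|\|a\|^2-1\big|<2\eta,\qquad\max_\mu a_\mu^2<2\eta,\qquad\sum_{\mu:\,|a_\mu|<3/\sqrt n}a_\mu^2>\frac12 ,$$

and let $\Omega'$ be its $1/5$-neighborhood.

**Lemma 2.** (i) *On $\Omega$ we have $\kappa=\sqrt{2/\pi}+O(\eta)$ and $F_\mu=\kappa a_\mu(1+\theta_\mu)$, where the $\theta_\mu$ are smooth and*

$$\theta_\mu=\tfrac13\,\omega\,a_\mu^2\big(1+O(a_\mu^2)\big),\qquad|a_\mu\partial_\mu\theta_\mu|\le Ca_\mu^2 .$$

*Here $\omega=\omega(a)=1+O(\eta)$ is the same for all $\mu$.*

(ii) *On $\Omega'$ the derivative of $F$ has operator norm at most $C$.*

(iii) *Let $a\in\Omega'$, $c_0>0$ and $2\ell\le T\le e^{c_0^2n/16}$. If $\Delta(\xi a)\ge c_0\sqrt n/2$ for $\ell\le\xi\le T$, then $\|\phi-F(a)\|\le C\sqrt{\ln T}/T$ for every $\phi\in\mathcal F(a)$.*

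*Proof.* Let $0\le\xi\le\ell$. The last condition on $\Omega$ gives $\Delta(\xi a)\ge\xi/\sqrt2$ on $\Omega$, and hence $\Delta(\xi a)\ge\xi/2$ on $\Omega'$. By (4), all the products have Gaussian decay in this range.

(i) On $\Omega$ we have $|\Pi-e^{-\|a\|^2\xi^2/2}|\le C\eta\xi^4e^{-\xi^2/4}$. For $\xi\le\eta^{-1/4}$ this follows by expanding $\ln\cos$, and for larger $\xi$ it follows from (4). This gives the estimate for $\kappa$, and also

$$\omega:=\int_0^\ell\xi^2\Pi\,d\xi\Big/\int_0^\ell\Pi\,d\xi=1+O(\eta).$$

With $f(y)=y^{-1}\sin y-\cos y$ we have $\theta_\mu=\frac2{\pi\kappa}\int_0^\ell f(a_\mu\xi)\Pi_\mu\,d\xi$. Now use $f(y)=\frac13y^2\cos y+O(y^4)$, $|yf'(y)|\le Cy^2$ and $|a_\mu\partial_\mu\kappa|\le Ca_\mu^2$.

(ii) We have $\partial_\mu F_\mu=\kappa$, and $|\partial_\nu F_\mu|\le C|a_\mu a_\nu|$ for $\nu\ne\mu$.

(iii) Take a smooth even function $0\le\chi\le1$ that is supported in $[-1,1]$ and equals 1 on $[-\frac12,\frac12]$. Put

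$$\psi(y)=\frac2\pi\int_0^\infty\sin(\xi y)\,\chi(\xi/T)\frac{d\xi}\xi .$$

This is the convolution of the sign function with a Schwartz kernel of width $1/T$. Hence $b(\mathbf x)=\varsigma(\mathbf x)-\psi(X)$ satisfies $|b|\le C(1+T|X|)^{-2}$.

By (4), $\int_0^T|\Pi|\le C$, so Esseen's inequality gives $\mathbb E|b|\le C/T$. For a unit vector $e$, split $\mathbb E[b\;e\cdot\mathbf x]$ according to whether $|e\cdot\mathbf x|\le2\sqrt{\ln T}$. Hoeffding's inequality then gives $\|\mathbb E[b\,\mathbf x]\|\le C\sqrt{\ln T}/T$.

Finally, $\mathbb E[x_\mu\sin\xi X]=\sin(a_\mu\xi)\Pi_\mu(\xi)$. So $\mathbb E[\mathbf x\psi(X)]-F(a)$ contains only the frequencies in $[\ell,T]$, and its norm is at most $CTe^{-c_0^2n/8}\le C/T$. ∎

## III. Competition of the Patterns

**1. The leader.** Put

$$\sigma_\mu(s)=r_\mu e^{-(1-r_\mu)s},\qquad D(s)=\sum_{\mu=1}^M\sigma_\mu(s)^2,\qquad H_\mu^\omega(s)=\frac23\,r_\mu\int_0^s\frac{\omega\,\sigma_\mu^2}{D}\,ds' .\tag{5}$$

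Roughly, $D(s)$ counts the weights lying within $1/s$ of the largest. It does not include the additional pattern. Here $\omega$ is a function of time, and we write $H_\mu$ when $\omega\equiv1$. We shall see that the $\mu$-th overlap explodes when $Q_\mu(s)=g_\mu^2H^\omega_\mu(s)$ reaches 1.

Consider a sequence of systems and of times $\bar s$ such that $n=D(\bar s)\to\infty$. Suppose that for a fixed $\gamma\in(0,1/2)$ the following hold.

(A) $n^\gamma\le\bar s\le Cn/\ln n$ and $D(0)\le n^C$.

(B) If there is an additional pattern, then $(r_0-1)\bar s\le\ln n$. Moreover, with probability $1-o(1)$, we have $|g_0|\le n^C$ and $\sigma_0^2g_0^2\le n^{-\gamma}D$ on $[0,\bar s]$.

Let $\lambda=(\ln n)^{-2}$. We call an index $k$ a *leader* if $(1-r_k)\bar s\le\ln n$ and, for every continuous $\omega$ on $[0,\bar s]$ with $|\omega-1|\le(\ln n)^{-1/3}$, there is a time $s'\le\bar s$ at which

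$$Q_k(s')\ge1+\lambda,\qquad Q_\mu(s')\le1-\lambda\quad\text{for all }\mu\ne k .$$

**Proposition.** *Under* (A) *and* (B), *the probability that some $k$ is a leader but $g\notin\mathcal B_k$ tends to zero.*

The proof occupies the rest of this Section. We follow a smooth trajectory, show that it avoids the neighborhoods of lattices where mixtures could trap it, and then compare it with the solutions of (3).

**2. The smooth trajectory.** With probability $1-o(1)$, for all $s\le\bar s$,

$$\sum_{\mu\ge1}\sigma_\mu^2g_\mu^2=\big(1+O(n^{-1/4})\big)D,\qquad\sum_{\mu\ge1,\ |g_\mu|\le2}\sigma_\mu^2g_\mu^2\ge0.7D,\qquad\sum_{\mu\ge1}\sigma_\mu^2(1+g_\mu^{10})\le CD .\tag{6}$$

Indeed, each sum is nonincreasing in $s$ and has variance at most $CD$. It suffices to apply Chebyshev's inequality, with relative error $n^{-1/4}$, on a grid along which $D$ decreases by the factor $1+n^{-1/4}$. The total probability of failure is $O(n^{-1/4})$. For the second sum we use $\mathbb E[g_1^2;|g_1|\le2]>0.73$.

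From now on $g$ satisfies (6) and the bounds in (B), and $k$ is a leader. The last part of (6) gives $\sigma_\mu^2g_\mu^2\le CD^{1/5}$ for $\mu\ge1$. Hence $b_\mu:=\sigma_\mu^2g_\mu^2/D\le n^{-\gamma}$ for every $\mu$.

Define $z(s)$ by

$$\frac{dz_\mu}{ds}=r_\mu\theta_\mu(a)z_\mu,\qquad a_\mu=\frac{\sigma_\mu z_\mu}{\sqrt D},\qquad z(0)=g .\tag{7}$$

By (6), $a(0)\in\Omega$. Stop at the first time $\hat s$ at which $a$ leaves $\Omega$, or $a_k^2=\eta$, or $s=\bar s$. Take $\omega(s)=\omega(a(s))$, continued as a constant after $\hat s$.

The ratios $\rho_\mu=z_\mu^2/g_\mu^2$ are nondecreasing, and $a_\mu^2=b_\mu\rho_\mu$. Lemma 2(i) gives

$$-\frac{d}{ds}\frac1{\rho_\mu}=\frac{dQ_\mu}{ds}\big(1+O(a_\mu^2)\big).$$

The error term here is at most $Cb_\mu\,d\ln\rho_\mu/ds$. Therefore

$$\Big|\frac1{\rho_\mu}-(1-Q_\mu)\Big|\le Cn^{-\gamma}\ln\rho_\mu .\tag{8}$$

On $[0,\bar s]$ both $\sigma_k$ and $D$ lie between fixed powers of $n$. Since $Q_k(\bar s)>1$, it follows that $b_k\ge n^{-C}$ throughout. So $\rho_k\le n^C$ up to time $\hat s$, and (8) gives $Q_k(\hat s)<1+\lambda$. Consequently $\hat s<s'$, and $Q_\mu\le1-\lambda$ on $[0,\hat s]$ for all $\mu\ne k$.

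For these $\mu$, (8) and continuity give $\rho_\mu\le2/\lambda$. They also give $\rho_\mu-1\le CQ_\mu$ while $Q_\mu\le1/2$. In all cases $\rho_\mu-1\le CQ_\mu+CQ_\mu^4/\lambda$. For $\mu\ge1$ we have $H_\mu(\bar s)\le\bar s/n\le C/\ln n$. Thus

$$0\le z_\mu^2-g_\mu^2\le CH_\mu(\bar s)(1+g_\mu^{10})\quad(\mu\ne0,k),\qquad a_\mu^2\le2n^{-\gamma}/\lambda\quad(\mu\ne k).\tag{9}$$

Together with (6) this shows that $\sum_{\mu\ne k}a_\mu^2=1+O(1/\ln n)$. It also shows that $|z_\mu|<2.5$ whenever $\mu\ne0,k$ and $|g_\mu|\le2$. Hence $a(\hat s)\in\Omega$, and the trajectory stops because

$$a_k(\hat s)^2=\eta .\tag{10}$$

Summing (9), and integrating the last part of (6) over time, we also obtain

$$\sum_{\mu\ne0,k}(z_\mu^2-g_\mu^2)\le C\bar s,\qquad|z_0|,\ |z_k|\le n^C .\tag{11}$$

**3. The trajectory avoids lattices.** We claim that there are constants $c_0\le1$ and $c_1\le c_0^2/16$ such that, outside an event of probability $o(1)$,

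$$\Delta(\xi a(s))\ge c_0\sqrt n\qquad\text{for }s\le\hat s,\quad\ell\le\xi\le e^{c_1n}.\tag{12}$$

Fix $k$, $s$ and $\xi\ge\ell$. Restrict the law of $g$ to the event that the assumptions of subsection 2 hold with this $k$ and that $\hat s\ge s$. The map $g\mapsto z(s)$ is a flow, so it is injective. The divergence of (7) is $\sum_\mu r_\mu(\theta_\mu+a_\mu\partial_\mu\theta_\mu)=O(1)$, so the Jacobian is at least $e^{-C\bar s}$. By (11), the image measure has density at most

$$e^{C\bar s}\;\mathbf 1\{|z_0|,|z_k|\le n^C\}\prod_{\mu\ne0,k}\frac{e^{-z_\mu^2/2}}{\sqrt{2\pi}} .$$

For a standard Gaussian variable $\zeta$ and $y\ge0$,

$$\mathbb E\exp\big(-\mathrm{dist}(y\zeta,\pi\mathbb Z)^2\big)\le e^{-c\min(y^2,1)}.$$

Indeed, the left side is continuous and less than 1 for $y>0$. It is $1-y^2+o(y^2)$ near zero and has a limit less than 1 at infinity.

For $y_\mu=\xi\sigma_\mu/\sqrt D$ we have $\sum_{\mu\ne0,k}\min(y_\mu^2,1)\ge\ell^2-1$, because $\ell\sigma_\mu/\sqrt D\le1/2$ for $\mu\ge1$. By Markov's inequality, the event $\Delta(\xi a(s))\le2c_0\sqrt n$ has restricted probability at most $n^Ce^{C\bar s+4c_0^2n-cn}$. Since $\bar s=o(n)$, this is at most $e^{-c_2n}$ for small $c_0$ and some $c_2>0$.

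A leader has $r_k\ge1/2$, so there are at most $4D(0)+1\le n^C$ possible values of $k$. Also $\|a\|\le C$ and $\|da/ds\|\le C$. A union bound over $k$ and over a grid of mesh 1 in $\xi$ and mesh $e^{-c_1n}$ in $s$ proves (12), provided $c_1<c_2/3$.

**4. Comparison with the main equation.** Put $\tilde u_\mu=e^{r_\mu s}z_\mu$ and $W=e^s\sqrt D$. The function $W$ is increasing, and

$$R\tilde u=Wa,\qquad\frac{d\tilde u}{ds}=\frac W\kappa F(a).$$

Take any solution $u$ of (3), and change time by $dt=W\kappa(a(s))^{-1}ds$. With $\hat a=Ru/W$ we get $du/ds=(W/\kappa)\phi$, where $\phi\in\mathcal F(\hat a)$.

We claim that for a large constant $C_1$ and all $s\le\hat s$,

$$\|\hat a-a\|<\delta(s):=\sqrt n\,e^{-c_1n+C_1s}.\tag{13}$$

Since $\bar s=o(n)$, the right side is exponentially small. As long as (13) holds, (12) allows us to apply Lemma 2(iii) to $\hat a$ with $T=c_0\sqrt n/(2\delta)$. Using Lemma 2(ii) as well, we get

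$$\|\phi-F(a)\|\le C\sqrt{\ln T}/T+C\delta\le C\delta ,$$

with $C$ independent of $C_1$. Integration gives $\|u-\tilde u\|\le CW(s)\delta(s)/C_1$. For large $C_1$ this implies $\|\hat a-a\|\le\delta/2$, and (13) follows by continuity.

**5. The final stage.** We now follow the solution $u$ itself. Put $w=Ru$ and

$$V=\Big(\sum_{\mu\ne k}w_\mu^2\Big)^{1/2},\qquad y=\frac{|w_k|}V,\qquad m=\frac{\max_{\mu\ne k}|w_\mu|}V .$$

By (9), (10) and (13), at the moment corresponding to $\hat s$ we have $y\ge\sqrt\eta/2$ and $m\le n^{-\gamma/3}$. From this moment use the time $\vartheta$ defined by $d\vartheta=dt/V$.

Let $X_\mu=\sum_{\nu\ne\mu}w_\nu x_\nu$. Averaging over $x_\mu$ in the definition of $\mathcal F$ shows that, almost everywhere,

$$r_\mu\mathbb P(|X_\mu|<|w_\mu|)\le\frac{d|w_\mu|}{dt}\le r_\mu\mathbb P(|X_\mu|\le|w_\mu|).$$

In particular $V$ is nondecreasing. For $\mu\ne k$, condition on $x_k$ and apply the Berry–Esseen inequality. This bounds the right side by $Cm$, and so $m\le n^{-\gamma/3}e^{C\vartheta}$.

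Put $Y=X_k/V$ and $\bar r=\max_\mu r_\mu$. The terms $w_\mu\phi_\mu$ are nonnegative, so $dV/dt\le\bar r\,\mathbb E[Y\varsigma]$. Averaging over $x_k$ removes the contribution of the event $|Y|<y$. Hence

$$\frac{d\ln y}{d\vartheta}\ge\frac{r_k}{y}\,\mathbb P(|Y|<y)-\bar r\,\mathbb E\big[|Y|;\,|Y|\ge y\big].\tag{14}$$

Both $r_k$ and $\bar r$ are $1+O(n^{-\gamma/2})$. For $y\le6$, the Berry–Esseen and Hoeffding inequalities show that the right side of (14) equals

$$\sqrt{\frac2\pi}\,e^{-y^2/2}\big(\varphi(y/\sqrt2)-1\big)+O\Big(\frac{\sqrt m+n^{-\gamma/2}}y\Big),\qquad\varphi(v)=\frac{\sqrt\pi}2\,\frac{\mathrm{erf}\,v}v\,e^{v^2}.$$

This $\varphi$ is the function that enters the saddle-point equation of [2]. It satisfies $\varphi(v)\ge1+\frac23v^2$. Thus $d\ln y/d\vartheta\ge cy^2$ as long as $\sqrt\eta/2\le y\le6$ and $m\le n^{-\gamma/4}$. So $y$ reaches 6 within the time $\vartheta\le C/\eta=C\sqrt{\ln n}$, and during this time the bound on $m$ does hold.

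For $y\ge6$ we have $\mathbb P(|Y|\ge y)\le2e^{-y^2/2}$ and $\mathbb E[|Y|;|Y|\ge y]\le\sqrt2e^{-y^2/4}$. Then (14) gives $d\ln y/dt\ge1/(2|w_k|)$. Since $|w_k|$ grows at most linearly in $t$, it follows that $y\to\infty$. When $y>\sqrt M$, the solution lies in $\mathcal C_k$. The Proposition is proved. ∎

## IV. General Distribution of Weights

**1. The exponent.** In this Section there is no additional pattern. Define $n_0$, $L$, $s_0$ and $\beta$ by

$$D(n_0)=n_0,\qquad L=\ln n_0,\qquad\int_0^{s_0}\frac{ds}{D(s)}=\frac3{4L},\qquad\boxed{\ \beta=\frac83L^2\int_0^{s_0}\frac{s\,ds}{D(s)}\ }\tag{15}$$

We call a sequence of weight distributions *regular* if $n_0\to\infty$ and

$$D(s)\le CD(2s+1)\qquad\text{for }0\le s\le\beta .\tag{16}$$

The first condition says that many weights are close to the largest. The second says that their number has no abrupt jumps as the notion of closeness changes.

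**Theorem 1.** *For every regular sequence,*

$$\sum_{\mu=1}^M\Big|p_\mu-\frac{r_\mu^\beta}Z\Big|\longrightarrow0,\qquad Z=\sum_{\nu=1}^Mr_\nu^\beta .$$

In particular, the spurious states attract a vanishing part of the state space.

**2. Preliminary estimates.** The number $\beta/(2L)$ is the mean of $s$ under the nondecreasing density proportional to $1/D$ on $[0,s_0]$. Hence $Ls_0\le\beta\le2Ls_0$. Iterating (16) gives

$$D(s)\le C\Big(\frac{1+s'}{1+s}\Big)^{C}D(s')\qquad(0\le s\le s'\le\beta).\tag{17}$$

The definition of $s_0$ gives $D(s_0)\le\frac43Ls_0$, so $s_0\to\infty$. With (17) it gives $D(s_0)\asymp Ls_0$. Therefore $s_0<n_0\le D(s_0)\le CLn_0$. It follows that $D(0)\le n_0^C$ and that $\ln D(s)=L+O(\ln L)$ for $s_0/2\le s\le\beta$.

We have $r_\mu^\beta\le r_\mu^2e^{-(\beta-2)\varepsilon_\mu}$, and $r_\mu^\beta\ge\sigma_\mu(\beta)^2$ when $r_\mu\ge1/2$. The weights below $1/2$ contribute at most $e^{-\beta}D(0)=o(1)$ to $D(\beta)$. Hence $Z\asymp D(\beta)$. For each fixed $c\in(0,1]$ and all $K\ge0$, (17) now gives

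$$\sum_{\mu:\ \beta\varepsilon_\mu\ge K}r_\mu^2e^{-c\beta\varepsilon_\mu}\le e^{-cK/2}D(c\beta/4)\le C_c\,e^{-cK/2}Z .\tag{18}$$

In particular, $\beta\varepsilon_\mu$ is bounded in probability under the law $r_\mu^\beta/Z$. So in Theorem 1 we may replace $\beta$ by any asymptotically equivalent quantity.

Let $s_0/2\le s\le2s_0$ and $1/2\le\omega\le2$. Write $\langle\cdot\rangle$ for the average over $v\in[0,s]$ with density proportional to $\omega/D$. This density is at most $C/s_0$, and it gives a fixed fraction of its mass to $[s/2,s]$. Consequently $\langle e^{-2\varepsilon v}\rangle$ is at most $C/(\varepsilon s_0)$, and also at most $1-c\min(1,\varepsilon s_0)$. Thus, for $\mu\ge1$,

$$\frac{H_\mu^\omega(s)}{H_1^\omega(s)}=r_\mu^3\langle e^{-2\varepsilon_\mu v}\rangle\le d_\mu:=\frac{r_\mu^3}{1+c\,\varepsilon_\mu s_0}.\tag{19}$$

Put $A=\ln Z-\frac12\ln(\pi L)$, so that $A=L+O(\ln L)$. For $|y|\le\ln L$ and $K\ge0$,

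$$\mathbb P\big(d_\mu g_\mu^2/2\ge A+y\ \text{ for some }\mu\ge1\text{ with }\beta\varepsilon_\mu\ge K\big)\le Ce^{-y-cK}.\tag{20}$$

To see this, use $\mathbb P(\zeta^2/2\ge v)\le e^{-v}/\sqrt{\pi v}$ and $1/d_\mu\ge1+c\varepsilon_\mu s_0+3\ln(1/r_\mu)$. The probability for one index is at most $Ce^{-y}Z^{-1}r_\mu^2e^{-c\beta\varepsilon_\mu}$, and we sum by (18).

**3. Proof of Theorem 1.** Take $\bar s=2s_0$. Then (A) holds, and $\ln n\sim L$.

The variables $\mathcal E_\mu=-\ln\mathrm{erf}(|g_\mu|/\sqrt2)$ are independent standard exponentials. Put

$$Y_\mu=\ln\frac{r_\mu^\beta}{Z\,\mathcal E_\mu},$$

and let $k$ maximize $Y_\mu$. By the elementary properties of exponential variables, $k$ has *exactly* the law $r_\mu^\beta/Z$. Moreover, $e^{-Y_k}$ is a standard exponential variable. The next smallest $e^{-Y_\mu}$ exceeds it by an amount that is stochastically at least a standard exponential. We show that $k$ is a leader with probability $1-o(1)$.

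Fix $\epsilon>0$. By the preceding facts and (18), there is a constant $K_1$ such that, with probability at least $1-\epsilon$,

$$|Y_k|\le K_1,\qquad\beta\varepsilon_k\le K_1,\qquad Y_\mu\le Y_k-1/K_1\quad(\mu\ne k).$$

Choose $K\ge K_1$ so large that the probability in (20), with $y=-K_1-1$, is less than $\epsilon$. We discard both exceptional events.

The quantity $g_\mu^2/2$ is an increasing function of $v=-\ln\mathcal E_\mu$, equal to $v-\frac12\ln(\pi v)+o(1)$ as $v\to\infty$. Hence, uniformly over $\mu\ne k$ with $\beta\varepsilon_\mu\le K$,

$$\frac{g_k^2}2=A+Y_k+\beta\varepsilon_k+o(1),\qquad\frac{g_\mu^2}2\le A+Y_k-\frac1{K_1}+\beta\varepsilon_\mu+o(1).\tag{21}$$

Let $\omega$ be as in the definition of a leader, and define $s'$ by $Q_k(s')=1+\lambda$. We have $g_k^2=2L+O(\ln L)$ and $H_k^\omega=(1+O(L^{-1/3}))H_1$ on $[0,\bar s]$. The function $H_1$ is convex, with $H_1(0)=0$ and $H_1(s_0)=1/(2L)$. Therefore $s'$ exists, and

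$$s'=s_0\big(1+O(L^{-1/3})\big).\tag{22}$$

For the average over $[0,s']$ it follows that $\langle v\rangle=(1+o(1))\beta/(2L)$. So for $\beta\varepsilon_\mu\le K$ the equality in (19) gives

$$L\ln\frac{H^\omega_\mu(s')}{H^\omega_1(s')}=-\beta\varepsilon_\mu+o(1).\tag{23}$$

Combining (21) and (23), we find $L\ln(Q_\mu/Q_k)\le-1/K_1+o(1)$ at time $s'$ for these $\mu\ne k$. Since $\lambda=o(1/L)$, this yields $Q_\mu(s')\le1-\lambda$.

The same two equations give $Q_k(s')=2H_1^\omega(s')(A+Y_k+o(1))$. If $\beta\varepsilon_\mu>K$ and $Q_\mu(s')>1-\lambda$, then (19) would give $d_\mu g_\mu^2/2\ge A-K_1-1$. We have discarded this event. Thus $k$ is a leader with probability at least $1-2\epsilon$, where $\epsilon$ is arbitrary.

By the Proposition, $g\in\mathcal B_k$ with probability $1-o(1)$. Lemma 1 now gives $\sum_\mu(r_\mu^\beta/Z-p_\mu)_+\to0$. Since $\sum_\mu p_\mu\le1$, the theorem follows. ∎

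## V. One Pattern with Its Own Weight and Cue

**1. The critical cue.** Let us add a pattern $\mathbf x^0$ to a regular system. Define

$$h_c=H_0(s_0)^{-1/2}=\left(\frac23\,r_0^3\int_0^{s_0}\frac{e^{2(r_0-1)s}}{D(s)}\,ds\right)^{-1/2}.\tag{24}$$

**Theorem 2.** *Suppose that $1-n_0^{-\gamma}\le r_0\le1+C\ln L/s_0$ for a fixed $\gamma\in(0,1/2)$, and that $0\le h\le Ch_c$. Then for every fixed $\delta\in(0,1)$, with $\zeta$ a standard Gaussian variable,*

$$\mathbb P\big(|h+\zeta|>(1+\delta)h_c\big)-o(1)\le p_0\le\mathbb P\big(|h+\zeta|>(1-\delta)h_c\big)+o(1).$$

If $h_c\to\infty$, then $h_c/\sqrt N$ is a sharp threshold for the mean initial overlap. Without a cue, the theorem gives $p_0=\mathrm{erfc}(h_c/\sqrt2)+o(1)$.

**2. Proof of Theorem 2.** Put $s_1=\min(s_0,1/(1-r_0))$ if $r_0<1$, and $s_1=s_0$ otherwise. Then $s_1\ge n_0^\gamma$.

We first check (A) and (B). If $r_0<1$, integrating over $[s_1/2,s_1]$ in (24) gives $h_c^2\le CD(s_1)/s_1$. By (17), $\sigma_0(s)^2D(s_1)/D(s)\le C$ for $s\le2s_0$. Thus $\sigma_0^2h_c^2/D\le C/s_1$ on this interval. If $r_0\ge1$, then $h_c^2\le2L$ and $\sigma_0^2\le L^C$ on the same interval. In both cases $|g_0|\le Ch_c+L$ with probability $1-o(1)$. So, with a smaller $\gamma$, conditions (A) and (B) hold for every $\bar s\in[s_1/2,2s_0]$, and $\ln D(\bar s)\asymp L$.

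Next we show that

$$H_0^\omega(s)=(1+o(1))\,h_c^{-2}\qquad\text{if }s=s_0\big(1+O(L^{-1/4})\big)\text{ and }\omega=1+o(1).\tag{25}$$

By (17) and the upper bound on $r_0$, the integrand in (24) can grow by at most a constant factor over a time $2s_0/\ln L$ inside $[s_0/2,2s_0]$. So an interval of length $O(s_0L^{-1/4})$ adjacent to $s_0$ contributes only a fraction $O(L^{-1/4}\ln L)$ of the integral. This proves (25).

Suppose $|g_0|\le(1-\delta)h_c$, and take $\bar s=2s_0$. At the time $s'$ of (22), Eq. (25) gives $Q_0(s')\le1-\delta$. So the index $k\ge1$ found in Section IV is still a leader with probability $1-o(1)$. The Proposition and Lemma 1 give the upper bound on $p_0$.

Suppose $|g_0|>(1+\delta)h_c$. Now take

$$\bar s=\min\big((1-L^{-1/4})s_0,\ Ks_1\big),$$

with a large constant $K$. If $Ks_1<s_0$, then by (17) the part of the integral in (24) beyond $Ks_1$ is a fraction at most $C\int_K^\infty v^Ce^{-2v}dv$ of the whole. Together with (25), this gives $Q_0(\bar s)\ge1+\delta$ for large $K$.

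By (20), with probability $1-o(1)$ we have $d_\mu g_\mu^2\le2L+O(\ln L)$ for all $\mu\ge1$. Apply (19) at the time $(1-L^{-1/4})s_0\ge\bar s$, continuing $\omega$ as a constant if necessary. The convexity of $H_1$ gives

$$Q_\mu(\bar s)\le(1-L^{-1/4})\big(1+O(L^{-1/3})\big)\le1-\lambda\qquad(\mu\ge1).$$

Finally, $(1-r_0)\bar s\le K$. Hence the index 0 is a leader, and the lower bound on $p_0$ follows. ∎

## VI. Some Special Distributions

**1. Nearly equal weights.** Let $r_\mu=1-\alpha_\mu/M$ with $0\le\alpha_\mu\le C$, and let $M\to\infty$. Then $D(s)\asymp M$ for $s=O(M)$, and $D(s)\sim M$ for $s=o(M)$. Equations (15) give $L\sim\ln M$, $s_0\sim3M/(4\ln M)$ and

$$\beta\sim\frac34M .$$

The sequence is regular. In the sense of Theorem 1, the volumes are proportional to $e^{-3\alpha_\mu/4}$.

**2. Geometric sequence and arithmetic progression.** Let $r_\mu=(1-1/\Lambda)^{\mu-1}$ with any finite $M\ge\Lambda$, or let $r_\mu=1-(\mu-1)/\Lambda$ with $M=\Lambda$. Let $\Lambda\to\infty$. In both cases $D(s)\asymp\Lambda/(1+s)$ for $s\le\Lambda$, and $D(s)\sim\Lambda/(2s)$ for $1\ll s\ll\Lambda$. Hence $L\sim\frac12\ln\Lambda$,

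$$s_0\sim\sqrt{\frac{3\Lambda}{2\ln\Lambda}},\qquad\beta\sim\sqrt{\frac23\Lambda\ln\Lambda},$$

and the sequence is regular. By Theorem 1, for every fixed $x\ge0$,

$$\sum_{\mu>x\sqrt{3\Lambda/(2\ln\Lambda)}}p_\mu\longrightarrow e^{-x}.$$

Of order $\Lambda$ patterns have comparable weights, yet almost the whole state space belongs to a number of them of order $\sqrt{\Lambda/\ln\Lambda}$.

The other patterns need a cue. Regard the $k$-th pattern, $k\ge2$, as the additional one. This changes $D$ by at most 1. For $\sqrt{\Lambda\ln\Lambda}\ll k\le\Lambda^{1-\gamma}$ we get

$$h_c^{-2}\sim\frac23\int_0^\infty\frac{2s}\Lambda\,e^{-2ks/\Lambda}\,ds=\frac\Lambda{3k^2}.$$

By Theorem 2, the critical initial overlap is

$$\frac{h_c}{\sqrt N}\sim k\sqrt{\frac3{\Lambda N}} ,$$

which is linear in the number of the pattern. For $k\ll\sqrt{\Lambda\ln\Lambda}$ it is asymptotic to $\sqrt{\ln\Lambda/N}$ and does not depend on $k$.

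**3. One pattern with a unique weight.** Let $M$ patterns have weight 1, and let one more have weight $\tau$. Then $D\equiv M$, $s_0=3M/(4\ln M)$ and

$$h_c^{-2}=\frac{\tau^3}{2\ln M}\cdot\frac{e^v-1}v,\qquad v=\frac{3M(\tau-1)}{2\ln M}.$$

For a fixed real $y$, put

$$\tau=1+\frac{2\ln M}{3M}\big(\ln\ln M+\ln\ln\ln M+y\big).$$

Then $h_c^2\to2e^{-y}$. By Theorem 2 with $h=0$, the volume of the basin of the unique pattern tends to

$$\mathrm{erfc}\big(e^{-y/2}\big).$$

This rises from 0 to 1 as $y$ increases. The whole transition takes place while $\tau\to1$.

## Conclusions

The weights act on recall much more strongly than they act on storage. In the limit considered here every pattern is a fixed point, but the state space is divided according to the power $r_\mu^\beta$ of the weights. A network that stores frequencies as weights does not reproduce these frequencies when its input is random. It returns one of a small group of its most frequent patterns, and a lighter pattern needs a cue exceeding the threshold (24).

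Our theorems take $N\to\infty$ before the number of patterns grows. They say nothing about loads proportional to $N$. They also require many weights close to the largest one, so they do not cover the harmonic sequence, for which $n_0$ stays bounded. It remains open how fast the number of patterns may grow with $N$ before the law (2) changes.
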